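\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\sq}[1]{\left\|#1\right\|^2}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\alg}[1]{\textsf{#1}}

\title{Simplifying the Analysis of Accelerated Federated Learning\\ with Compression and Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Learning methods save communication through local steps, partial participation and compression. \citet{GMR} proved that their method \alg{5GCS-CC} combines all three at an accelerated linear rate, and gave a companion theorem for \alg{5GCS-AB}, which allows general sampling. Each proof is a computation of several pages that uses strong convexity to offset the error of the local solvers. We observe that this step is unnecessary, because the assumption on the solvers already bounds the local residuals by the dual increments. Both theorems then follow from one expansion of the Lyapunov function and three one-line estimates. The Lyapunov functions are unchanged, the stepsize conditions are weaker, and the primal contraction factor improves from $1/(1+\gamma\mu)$ to $1/(1+2\gamma\mu)$. We also spell out four conventions on which the original proofs rely, and show by example that the statements fail without them.
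\end{abstract}

\section{Introduction}

In Federated Learning \citep{FedAvg}, $M$ clients train one model with the help of a server while their data stay on their own devices. If $f_m$ denotes the loss of client $m$, the task is
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big[f(x):=\frac1M\sum_{m=1}^M f_m(x)\Big].
\end{equation}
Communication is usually the dominant cost. We recall three ways of reducing it, with attention to how they have been analyzed.

\subsection{Client Sampling}
Under Client Sampling, only a random cohort of clients works in each round. The weighted AB inequality of \citet{Tyurin} describes the variance of many sampling schemes in a common form, including sampling with replacement and independent participation.

\subsection{Communication Compression}
Under Communication Compression, a client sends a cheap random approximation of its message, such as a quantized one \citep{QSGD}. Compressing the difference between the message and a learned control vector makes the added noise vanish at the solution \citep{DIANA}.

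\subsection{Accelerated Local Training}
Under Local Training, a client takes several optimization steps between communications. \citet{ProxSkip} showed that this can lower the number of rounds from the order of the condition number to the order of its square root. Three lines of analysis are close to ours.

\textbf{Exact local solutions.} \alg{Point-SAGA} \citep{Defazio} and \alg{RandProx} \citep{RandProx} use exact proximal steps. \citet{SimplePS} gave a short proof for minibatch \alg{Point-SAGA} with uniform sampling and no compression. \citet{SMPM} treat arbitrary sampling and Rand-$k$ compression for a related method. These results do not cover approximate local solutions.

\textbf{Inexact local solutions.} \citet{Sadiev} obtained accelerated Local Training from an inexact form of the method of \citet{CP}. The method \alg{5GCS} of \citet{5GCS} supports uniform sampling as well. \citet{GMR} added compression in \alg{5GCS-CC} and general sampling in \alg{5GCS-AB}. Their Theorems 4.1 and 5.1 are our subject. We know of no earlier proofs of these theorems besides the original ones.

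\textbf{Relative errors.} Comparing the error of a proximal step with the length of the step is a classical idea \citep{Rockafellar,SS}. \citet{Alves} apply it to the Chambolle--Pock method, and \citet{Jiang} and \citet{Dai} apply it to federated methods. The last of these works obtains an accelerated rate for a variant of \alg{FedDyn} with uniform sampling and no compression.

\section{Contributions}

The assumption that \citet{GMR} place on the local solvers involves the distance from the broadcast model to the exact local solution. Their proof extracts this distance from a strong convexity term, using two Young inequalities, and repairs the resulting error with a third. The primal and the local estimates are therefore coupled, and the Lyapunov inequality passes through five successive forms. The whole computation is carried out once for each method. We show that the coupling can be removed.

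\begin{itemize}
\item \textbf{The local error is handled by itself.} The optimality condition of the local problem turns the assumption on the solvers into a relative error bound, inequality~\eqref{eq:relative}. A negative term that is already present in the Lyapunov expansion absorbs this error. Strong convexity plays no part in this step, and the primal estimate shrinks to the completion of one square.

\item \textbf{One proof covers both methods.} Randomness enters only through the first and second moments of the updates. The argument (Appendix~\ref{app:core}) takes less than a page, and checking the moments takes a few lines per method (Appendices~\ref{app:cc} and~\ref{app:ab}). Only the textbook facts of Appendix~\ref{app:basic} are used without proof.

\item \textbf{The conclusions are slightly stronger.} Since no strong convexity is spent on the local error, $\gamma\mu$ becomes $2\gamma\mu$ in the rate. The margin required in the stepsize condition is four times smaller.
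\end{itemize}

Some ingredients are inherited. The form of the Lyapunov function and the expansion of its dual part come from \citet{RandProx}. Estimate~\eqref{eq:client} appears in the proof of \citet{GMR}. A factor of the form $1/(1+2\gamma\mu)$ is familiar from proximal steps on strongly convex functions; see, for example, \citet{CP}.

\section{Preliminaries}

\subsection{Method's description}\label{sec:method}

Let $f_m$ be $L_m$-smooth and $\mu_m$-strongly convex, as in Assumption~\ref{as:smooth} below, and put
\[
F_m(x):=\frac1M\Big(f_m(x)-\frac{\mu_m}{2}\sq{x}\Big),\qquad
L_{F,m}:=\frac{L_m-\mu_m}{M},\qquad
\mu:=\frac1M\sum_m\mu_m .
\]
A subscript $\max$ denotes the maximum over clients. The function $F_m$ is convex and $L_{F,m}$-smooth, and $f=\sum_mF_m+\frac\mu2\sq{\cdot}$. The solution $x^\star$ of \eqref{eq:problem} thus satisfies
\begin{equation}\label{eq:opt}
\mu x^\star+\sum_m u_m^\star=0,\qquad\text{where }u_m^\star:=\nabla F_m(x^\star).
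\end{equation}

Both methods keep a model $x^t$ and dual vectors $u_1^t,\dots,u_M^t\in\R^d$, start from arbitrary values, and use stepsizes $\gamma,\tau_1,\dots,\tau_M>0$. In round $t$, the server draws a cohort $S^t$ and sends it the point
\begin{equation}\label{eq:xhat}
\hat x^t:=\frac{1}{1+\gamma\mu}\Big(x^t-\gamma\sum_m u_m^t\Big).
\end{equation}
Starting from $\hat x^t$, client $m$ runs $K$ steps of a solver of its choice on
\begin{equation}\label{eq:psi}
\psi_m^t(y):=F_m(y)+\frac{\tau_m}{2}\sq{y-\hat x^t-\frac{u_m^t}{\tau_m}} .
\end{equation}
Denote the output by $y_m^t$, the exact minimizer by $y_m^{\star,t}$, and the \emph{dual increment} by
\[
\Delta_m^t:=\nabla F_m(y_m^t)-u_m^t .
\]
For $m\notin S^t$, the point $y_m^t$ is what the client would have returned. The sampling and compression of round $t$ are independent of the past and of these points. We write $\E_t$ for the expectation over this sampling and compression.

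Clients outside the cohort keep their dual vectors. The two methods differ in the remaining updates.

\medskip\noindent
\textbf{\alg{5GCS-CC}.} The cohort is a uniformly random set of $C$ clients, and $\tau_m=\tau$ for all $m$. With compressors $\Q_m$ of variance parameter $\omega$,
\begin{equation}\label{eq:cc}
u_m^{t+1}=u_m^t+\frac{\Q_m(\Delta_m^t)}{1+\omega}\quad(m\in S^t),\qquad
x^{t+1}=\hat x^t-\gamma\frac MC\sum_{m\in S^t}\Q_m(\Delta_m^t).
\end{equation}

\noindent
\textbf{\alg{5GCS-AB}.} Client $m$ belongs to the cohort with probability $\widehat p_m>0$. The sampling comes with a random estimator $\mathcal E(a_1,\dots,a_M)$ of the mean, which uses only the $a_m$ with $m\in S^t$. Then
\begin{equation}\label{eq:ab}
u_m^{t+1}=u_m^t+\Delta_m^t\quad(m\in S^t),\qquad
x^{t+1}=\hat x^t-\gamma M\,\mathcal E(\Delta_1^t,\dots,\Delta_M^t).
\end{equation}

The listing of \alg{5GCS-CC} in \citet{GMR} has an extra factor $C/M$ in the dual update. It agrees with \eqref{eq:cc} once the compressor in that listing is understood to include the sampling weight $M/C$. This is the method they analyze (an instance of their Algorithm 3), and the one that reduces to \alg{5GCS} when $\omega=0$. See also Appendix~\ref{ex:scale}.

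\subsection{Assumptions}

The assumptions are those of \citet{GMR}, in the same order.

\begin{assumption}\label{as:smooth}
Each $f_m$ is differentiable, and there are $0<\mu_m\le L_m$ such that, for all $x,y\in\R^d$,
\[
\frac{\mu_m}{2}\sq{x-y}\le f_m(x)-f_m(y)-\ip{\nabla f_m(y)}{x-y}\le\frac{L_m}{2}\sq{x-y}.
\]
\end{assumption}
As in the original statements, $L_{F,m}$ and $L_{F,\max}$ are taken to be positive when a Lyapunov function divides by them.

\begin{assumption}[Weighted AB inequality]\label{as:ab}
There are $A,B\ge0$ and positive weights $w_m$ summing to one such that, for all $a_1,\dots,a_M\in\R^d$ with mean $\bar a$,
\[
\E\,\mathcal E(a_1,\dots,a_M)=\bar a,\qquad
\E\sq{\mathcal E(a_1,\dots,a_M)-\bar a}\le\frac{A}{M^2}\sum_m\frac{\sq{a_m}}{w_m}-B\sq{\bar a}.
\]
\end{assumption}

The condition on the solvers occurs in \citet{GMR} with two choices of constants:
\[
\text{\emph{individual form:} }(\ell_m,\nu_m)=\Big(L_{F,m},\frac{\mu_m}{M}\Big),\qquad
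\text{\emph{common form:} }(\ell_m,\nu_m)=\Big(L_{F,\max},\frac{\mu}{M}\Big).
\]
The first is displayed in their main text and used for \alg{5GCS-AB}. The second is the one used in their proof for \alg{5GCS-CC}. The forms coincide when all clients have the same $L_m$ and $\mu_m$. We allow either.

\begin{assumption}[Local Training]\label{as:lt}
In every round,
\[
\sum_m\frac{4\nu_m\ell_m^2}{3\tau_m^2}\sq{y_m^t-y_m^{\star,t}}
+\sum_m\frac{\ell_m}{\tau_m^2}\sq{\nabla\psi_m^t(y_m^t)}
\le\sum_m\frac{\nu_m}{6}\sq{\hat x^t-y_m^{\star,t}} .
\]
\end{assumption}
The original assumption also asks for $\tau_m\ge\frac83\nu_m$, which our theorems do not need.

\begin{assumption}[Unbiased compressors]\label{as:q}
There is $\omega\ge0$ such that $\E\,\Q_m(a)=a$ and $\E\sq{\Q_m(a)-a}\le\omega\sq{a}$ for all $m$ and $a\in\R^d$. The compressors are independent of each other and of the cohort.
\end{assumption}
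Independence is implicit in \citet{GMR} and cannot be dropped (Appendix~\ref{ex:indep}).

\section{Communication Compression}

We begin with the main theorem, which concerns Local Training, Client Sampling and compression together.

\begin{theorem}\label{thm:cc}
Run \alg{5GCS-CC} under Assumptions~\ref{as:smooth}, \ref{as:lt} (in either form) and~\ref{as:q}, with
\begin{equation}\label{eq:stepcc}
\frac1\tau-\gamma\Big(M+\omega\frac MC\Big)\ge\frac{\nu_{\max}}{3\tau^2}.
\end{equation}
Define
\[
\Psi^t:=\frac1\gamma\sq{x^t-x^\star}+\frac MC(1+\omega)\Big(\frac1\tau+\frac1{L_{F,\max}}\Big)\sum_m\sq{u_m^t-u_m^\star}.
\]
Then $\E[\Psi^T]\le(1-\rho)^T\Psi^0$ for all $T\ge0$, where
\[
\rho:=\min\Big\{\frac{2\gamma\mu}{1+2\gamma\mu},\ \frac{C}{M(1+\omega)}\,\frac{\tau}{L_{F,\max}+\tau}\Big\}.
\]
\end{theorem}

Theorem 4.1 of \citet{GMR} has the same $\Psi^t$, has $\gamma\mu$ in place of $2\gamma\mu$, and has $\frac{4\mu}{3M\tau^2}$ on the right of \eqref{eq:stepcc}. It is proved under the common form, where $\nu_{\max}=\mu/M$. Theorem~\ref{thm:cc} therefore contains it for its whole range of stepsizes.

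One may also read their statement with the individual form. Theorem~\ref{thm:cc} then gives it for the whole range whenever $\mu_{\max}\le4\mu$. For arbitrary $\mu_m$, it gives it for their explicit stepsize $\gamma=\frac{1}{2\tau(M+\omega M/C)}$. Indeed, \eqref{eq:stepcc} then says $\tau\ge\frac23\nu_{\max}$, and they assume $\tau\ge\frac83\nu_{\max}$. With no restriction of this kind, that reading is false (Appendix~\ref{ex:mu}).

The communication complexity follows for the original choice of parameters.

\begin{corollary}\label{cor:cc}
Under Assumptions~\ref{as:smooth}, \ref{as:lt} and~\ref{as:q}, run \alg{5GCS-CC} with
\[
\tau=\frac83\sqrt{\frac{\mu L_{\max}(1+\omega)}{M(C+\omega)}},\qquad
\gamma=\frac{1}{2\tau M(1+\omega/C)} .
\]
For the individual form, suppose also that $\tau\ge\frac23\nu_{\max}$. If $0<\varepsilon<1$, then $\E[\Psi^T]\le\varepsilon\Psi^0$ as soon as
\[
T\ge\left(\frac MC(1+\omega)+\frac83\sqrt{\Big(1+\frac\omega C\Big)(1+\omega)\frac MC\,\frac{L_{\max}}{\mu}}\right)\log\frac1\varepsilon .
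\]
\end{corollary}

\section{General Client Sampling}

The same argument gives the companion theorem. Write $s_+:=\max\{s,0\}$.

\begin{theorem}\label{thm:ab}
Run \alg{5GCS-AB} under Assumptions~\ref{as:smooth}, \ref{as:ab} and~\ref{as:lt} (individual form), with
\[
\frac1{\tau_m}-\gamma\Big((1-B)_+M+\frac{A}{w_m}\Big)\ge\frac{\mu_m}{3M\tau_m^2}\qquad\text{for all }m.
\]
Define
\[
\Psi^t:=\frac1\gamma\sq{x^t-x^\star}+\sum_m\frac1{\widehat p_m}\Big(\frac1{\tau_m}+\frac1{L_{F,m}}\Big)\sq{u_m^t-u_m^\star}.
\]
Then, for all $t\ge0$,
\[
\E[\Psi^{t+1}]\le\max\Big\{\frac1{1+2\gamma\mu},\ \max_m\frac{L_{F,m}+(1-\widehat p_m)\tau_m}{L_{F,m}+\tau_m}\Big\}\,\E[\Psi^t].
\]
\end{theorem}

For $B\le1$, this contains Theorem 5.1 of \citet{GMR}. That theorem is written with $1-B$ instead of $(1-B)_+$, but its proof uses $B\le1$, and it can fail when $B>1$ (Appendix~\ref{ex:B}). Their schemes for Multisampling, Independent Sampling and Uniform Sampling all have $B\le1$. In particular, Theorem~\ref{thm:ab} covers their importance sampling scheme.

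\clearpage
\appendix
\part*{Supplementary Materials}

\section{Basic Inequalities}\label{app:basic}

\subsection{Young and Cauchy--Schwarz inequalities}
For vectors in $\R^d$ and $\lambda>0$,
\begin{align}
2\ip{a}{b}-\lambda\sq{a}&\le\frac1\lambda\sq{b},\label{eq:young}\\
\sq{a_1+\dots+a_n}&\le n\big(\sq{a_1}+\dots+\sq{a_n}\big).\label{eq:cs}
\end{align}

\subsection{Second moments}
A square-integrable random vector satisfies $\E\sq{Z}=\sq{\E Z}+\E\sq{Z-\E Z}$. The last term is additive over independent summands.

\subsection{Convexity and smoothness}
If $\phi$ is convex and $\ell$-smooth, then $\nabla\phi$ is $\ell$-Lipschitz and
\begin{equation}\label{eq:coco}
\sq{\nabla\phi(x)-\nabla\phi(y)}\le\ell\ip{\nabla\phi(x)-\nabla\phi(y)}{x-y}
\end{equation}
for all $x,y$ \citep[Theorem 2.1.5]{Nesterov}. We apply this to $F_m$ with $\ell=\ell_m\ge L_{F,m}$.

\section{Analysis of One Round}\label{app:core}

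Both methods have the form
\[
x^{t+1}=\hat x^t-\gamma D,\qquad u_m^{t+1}=u_m^t+\xi_m .
\]
We shall check in Appendices~\ref{app:cc} and~\ref{app:ab} that, for suitable constants $c_m\ge0$ and $p_m\in(0,1]$,
\begin{equation}\label{eq:moments}
\begin{aligned}
\E_tD&=\sum_m\Delta_m^t, &\qquad \E_t\sq{D}&\le\sum_mc_m\sq{\Delta_m^t},\\
\E_t\xi_m&=p_m\Delta_m^t, &\qquad \E_t\sq{\xi_m}&\le p_m\sq{\Delta_m^t}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:core}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:lt} and the bounds \eqref{eq:moments} hold, and that $\frac1{\tau_m}-\gamma c_m\ge\frac{\nu_m}{3\tau_m^2}$ for all $m$. Choose positive numbers $\Lambda_m\ge\ell_m$, and put
\[
h_m:=\frac1{\tau_m}+\frac1{\Lambda_m},\qquad
\Psi^t:=\frac1\gamma\sq{x^t-x^\star}+\sum_m\frac{h_m}{p_m}\sq{u_m^t-u_m^\star}.
\]
Then
\[
\E_t\Psi^{t+1}\le\max\Big\{\frac1{1+2\gamma\mu},\ \max_m\Big(1-\frac{p_m\tau_m}{\Lambda_m+\tau_m}\Big)\Big\}\,\Psi^t .
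\]
\end{theorem}

\begin{proof}
Drop the index $t$ and write
\[
z:=\hat x-x^\star,\qquad e_m:=u_m-u_m^\star,\qquad
g_m:=\nabla F_m(y_m)-\nabla F_m(x^\star)=e_m+\Delta_m .
\]
Expanding $\sq{z-\gamma D}$ and $\sq{e_m+\xi_m}$ and using \eqref{eq:moments} gives
\begin{align}
\E_t\Psi^{t+1}
&\le\frac{\sq{z}}{\gamma}+\sum_m\Big[\gamma c_m\sq{\Delta_m}-2\ip{z}{\Delta_m}+\frac{h_m}{p_m}\sq{e_m}
+h_m\big(2\ip{e_m}{\Delta_m}+\sq{\Delta_m}\big)\Big]\notag\\
&=X+\sum_m\Big(\frac{h_m}{p_m}-\frac1{\Lambda_m}\Big)\sq{e_m}
+\sum_m\Big[Y_m-\Big(\frac1{\tau_m}-\gamma c_m\Big)\sq{\Delta_m}\Big],\label{eq:expand}
\end{align}
where
\[
X:=\frac{\sq{z}}{\gamma}+2\sum_m\ip{z}{e_m},\qquad
Y_m:=2\ip{g_m}{\frac{\Delta_m}{\tau_m}-z}+\frac{\sq{g_m}}{\Lambda_m}.
\]
To see the equality, substitute $\Delta_m=g_m-e_m$ in $\ip{z}{\Delta_m}$. Then write $2\ip{e_m}{\Delta_m}+\sq{\Delta_m}$ as $2\ip{g_m}{\Delta_m}-\sq{\Delta_m}$ where it multiplies $1/\tau_m$, and as $\sq{g_m}-\sq{e_m}$ where it multiplies $1/\Lambda_m$.

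\medskip\noindent\emph{Server.}
By \eqref{eq:opt} and \eqref{eq:xhat}, $\gamma\sum_me_m=x-x^\star-(1+\gamma\mu)z$. Hence
\begin{equation}\label{eq:server}
\gamma X=2\ip{z}{x-x^\star}-(1+2\gamma\mu)\sq{z}
\overset{\eqref{eq:young}}{\le}\frac{\sq{x-x^\star}}{1+2\gamma\mu}.
\end{equation}

\noindent\emph{Client.}
By \eqref{eq:psi}, the local residual is $r_m:=\nabla\psi_m(y_m)=\Delta_m+\tau_m(y_m-\hat x)$. Thus $\Delta_m/\tau_m-z=r_m/\tau_m-(y_m-x^\star)$. Since $\Lambda_m\ge\ell_m$,
\begin{equation}\label{eq:client}
Y_m\overset{\eqref{eq:coco}}{\le}2\ip{g_m}{\frac{r_m}{\tau_m}}-\frac{\sq{g_m}}{\ell_m}
\overset{\eqref{eq:young}}{\le}\frac{\ell_m}{\tau_m^2}\sq{r_m}.
\end{equation}
(If $\ell_m=0$, then $g_m=0$ and both ends of \eqref{eq:client} vanish.)

\medskip\noindent\emph{Local error.}
The equation $\nabla\psi_m(y_m^\star)=0$ reads $\tau_m(\hat x-y_m^\star)=\Delta_m+\nabla F_m(y_m^\star)-\nabla F_m(y_m)$. By \eqref{eq:cs} and the Lipschitz bound,
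\[
\frac{\nu_m}{6}\sq{\hat x-y_m^\star}\le\frac{\nu_m}{3\tau_m^2}\sq{\Delta_m}+\frac{\nu_m\ell_m^2}{3\tau_m^2}\sq{y_m-y_m^\star}.
\]
The last term also occurs on the left of Assumption~\ref{as:lt}, with a larger coefficient. That assumption therefore implies
\begin{equation}\label{eq:relative}
\sum_m\frac{\ell_m}{\tau_m^2}\sq{r_m}\le\sum_m\frac{\nu_m}{3\tau_m^2}\sq{\Delta_m}.
\end{equation}

By \eqref{eq:client}, \eqref{eq:relative} and the stepsize condition, the last sum in \eqref{eq:expand} is nonpositive. The claim follows from \eqref{eq:server} and the identity
$\frac{h_m}{p_m}-\frac1{\Lambda_m}=\big(1-\frac{p_m\tau_m}{\Lambda_m+\tau_m}\big)\frac{h_m}{p_m}$.
\end{proof}

\noindent\textbf{Remark.}
Assumption~\ref{as:lt} and the stepsize condition served only to make the last sum in \eqref{eq:expand} nonpositive. Both may be replaced by the stopping rule
\[
L_{F,m}\sq{\nabla\psi_m^t(y_m^t)}\le\tau_m(1-\gamma\tau_mc_m)\sq{\Delta_m^t}\qquad\text{for all }m,
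\]
by taking $\ell_m=L_{F,m}$ in \eqref{eq:client}. A client can test this rule without knowing $y_m^{\star,t}$.

\section{Analysis of 5GCS-CC}\label{app:cc}

\subsection{Proof of Theorem~\ref{thm:cc}}
\begin{proof}
We verify \eqref{eq:moments} with $p_m=p:=\frac{C}{M(1+\omega)}$ and $c_m=c:=M(1+\frac\omega C)$. By \eqref{eq:cc},
\[
\xi_m=\frac{\mathbf 1_{m\in S}}{1+\omega}\Q_m(\Delta_m),\qquad D=\frac MC\sum_{m\in S}\Q_m(\Delta_m).
\]
Each client is in $S$ with probability $C/M$, the compressors are unbiased, and $\E\sq{\Q_m(a)}\le(1+\omega)\sq{a}$. This gives both means and the bound on $\E_t\sq{\xi_m}$. For a fixed cohort, independence gives
\[
\E_t\bigg[\Big\|\sum_{m\in S}\Q_m(\Delta_m)\Big\|^2\,\bigg|\,S\bigg]
\le\Big\|\sum_{m\in S}\Delta_m\Big\|^2+\omega\sum_{m\in S}\sq{\Delta_m}
\overset{\eqref{eq:cs}}{\le}(C+\omega)\sum_{m\in S}\sq{\Delta_m}.
\]
Multiplying by $M^2/C^2$ and averaging over $S$ yields $\E_t\sq{D}\le c\sum_m\sq{\Delta_m}$. Apply Theorem~\ref{thm:core} with $\Lambda_m=L_{F,\max}$, take expectations, and iterate.
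\end{proof}

\subsection{Proof of Corollary~\ref{cor:cc}}
\begin{proof}
Keep $p$ and $c$ as above. Since $\gamma=1/(2\tau c)$, condition \eqref{eq:stepcc} says $\tau\ge\frac23\nu_{\max}$. For the common form this is automatic, because $C+\omega\le M(1+\omega)$ and $L_{\max}\ge\mu$ give $\tau\ge\frac{8\mu}{3M}$.

Let $R:=\sqrt{cL_{\max}/(Mp\mu)}$, which is the square root in the bound on $T$. Then $\tau=\frac{8\mu R}{3c}$. Using $L_{F,\max}\le L_{\max}/M$,
\[
\frac1\rho=\max\Big\{1+\frac{\tau c}{\mu},\ \frac1p+\frac{L_{F,\max}}{p\tau}\Big\}
\le\max\Big\{1+\frac83R,\ \frac1p+\frac38R\Big\}\le\frac1p+\frac83R .
\]
It remains to use $(1-\rho)^T\le e^{-\rho T}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ab}}\label{app:ab}
\begin{proof}
By \eqref{eq:ab}, $\xi_m=\mathbf 1_{m\in S}\Delta_m$, so the second line of \eqref{eq:moments} holds with $p_m=\widehat p_m$. By Assumption~\ref{as:ab}, the vector $D=M\mathcal E(\Delta_1,\dots,\Delta_M)$ has mean $\sum_m\Delta_m$, and
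\[
\E_t\sq{D}\le(1-B)\Big\|\sum_m\Delta_m\Big\|^2+\sum_m\frac{A}{w_m}\sq{\Delta_m}
\overset{\eqref{eq:cs}}{\le}\sum_m\Big((1-B)_+M+\frac A{w_m}\Big)\sq{\Delta_m}.
\]
Apply Theorem~\ref{thm:core} with $\Lambda_m=L_{F,m}$ and take expectations.
\end{proof}

\section{Why the Conventions Are Needed}

This section is not used in the proofs. It shows that the four broader readings of the original statements mentioned in the main text are false. In each example, $f_m=MF_m+\frac{\mu_m}{2}\sq{\cdot}$, $x^\star=0$ and $u_m^\star=0$. The original stepsize conditions hold, including $\tau_m\ge\frac{8\mu_m}{3M}$, and the original conclusion fails in the first round.

In the first three examples, $d=1$, $F_m(y)=\frac{\tau_m}{2}y^2$, and the local problems are solved exactly. Then $L_{F,m}=\tau_m$, Assumption~\ref{as:lt} holds, and $\Delta_m=(\tau_m\hat x-u_m)/2$.

\subsection{Scaling of the dual update}\label{ex:scale}
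Suppose the dual step in \eqref{eq:cc} is multiplied by $C/M$. Take $M=4$, $C=1$, $\omega=0$, $\mu_m=\frac32$, $\tau=1$ and $\gamma=\frac18$. The claimed contraction factor is $\frac78$. Start from $x^0=0$ and $u^0=(1,-1,0,0)$. Then $\hat x^0=0$, and only the sampled client changes its dual variable, multiplying it by $\frac78$. Hence
\[
\E[\Psi^1]\ge\Big(\frac34+\frac14\cdot\frac{49}{64}\Big)\Psi^0>\frac78\Psi^0 .
\]

\subsection{Independence of the compressors}\label{ex:indep}
Take $M=C=\omega=100$, $\mu_m=\tau=1$ and $\gamma=\frac1{400}$. Let $\Q_m(a)=\zeta a$ for all $m$, with a single random variable $\zeta$ of mean $1$ and variance $100$. From $x^0=1$ and $u^0=0$ we get $x^1=\frac{400}{401}(1-\zeta/8)$. Hence $\E[\Psi^1]\ge(\frac{400}{401})^2\frac{149}{64}\Psi^0>\Psi^0$.

\subsection{The case $B>1$}\label{ex:B}
Let $M=2$, let both clients always participate, and let $\mathcal E$ be the exact mean. Assumption~\ref{as:ab} holds with $A=B=4$ and $w=(\frac23,\frac13)$, since its right side equals $\frac12(a_1-2a_2)^2$. The numbers $(1-B)M+A/w_m$ are $0$ and $6$. The original condition thus allows $\mu_m=\frac12$, $(\tau_1,\tau_2)=(95,1)$ and $\gamma=\frac1{12}$. From $x^0=1$ and $u^0=0$ we get $x^1=-\frac{72}{25}$, so $\Psi^1>\Psi^0$.

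\subsection{The individual form with the averaged stepsize condition}\label{ex:mu}
Take $d=2$, $M=100$, $C=1$, $\omega=0$, $\tau=1$ and $\gamma=\frac1{102}$. Let $F_m(a,b)=a^2/2$ with $L_{F,m}=1$. Let $\mu_1=\frac{100}{3}$ and $\mu_m=1$ for $m\ge2$. Then $1\le\mu\le\frac43$, so $\frac1\tau-\gamma M=\frac1{51}\ge\frac{4\mu}{3M\tau^2}$. The claimed contraction factor is $\frac{199}{200}$.

Start from $u_1^0=(0,9)$, $u_m^0=0$ for $m\ge2$, and $x^0=\gamma u_1^0$. Then $\hat x^0=0$ and $y_1^{\star,0}=(0,9)$. Let client $1$ return $y_1^0=(1,9)$, and let every other local problem be solved exactly. The individual form of Assumption~\ref{as:lt} reads $\frac49+4\le\frac{81}{18}$, which is true. We have $\Delta_1^0=(1,-9)$ and $\Delta_m^0=0$ for $m\ge2$. Therefore
\[
\E[\Psi^1]=\frac1{100}\Big(\frac{100^2\cdot82}{102}+200\Big)+\frac{99}{100}\cdot16200
>16120>\frac{199}{200}\Big(\frac{81}{102}+16200\Big)=\frac{199}{200}\Psi^0 .
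\]

\end{document}
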